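\documentclass{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Kk}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Normal}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Drift estimation in diffusion models by time averages:\\ efficiency bound and asymptotic likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
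Let $X$ be an ergodic solution of $dX_t=B(X_t)dt+\sigma(X_t)dW_t$ in dimension $d\le3$, for example a one- or two-factor CKLS process. We study all procedures that use the path only through its endpoints and the time integrals $\int_0^Tf(X_t)dt$. We prove an invariance principle conditional on the exact occupation measure. It yields local asymptotic normality and the sharp efficiency bound for such procedures. They can match the maximum likelihood estimator if and only if a gradient condition holds, and this condition fails in the two-factor CKLS model. For any two smooth drifts on a torus we also find the likelihood ratio of the occupation measure up to a factor $1+o(1)$. These results are false in dimension four.
\end{abstract}

\begin{keyword}
CKLS model \sep occupation measure \sep conditional limit theorem \sep local asymptotic normality \sep asymptotic efficiency
\MSC[2020] 62M05 \sep 62F12 \sep 62B15 \sep 60F17 \sep 60J55
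\end{keyword}
\end{frontmatter}

\section{Introduction}

Our object is the equation
\begin{equation}\label{sde}
dX_t=B(X_t)\,dt+\sigma(X_t)\,dW_t,
\end{equation}
where $W$ is a $d$-dimensional Wiener process, $\sigma$ is known and the drift $B$ is not. For $d=1$, $B(x)=a-bx$ and $\sigma(x)=\sigma x^\beta$ this is the CKLS model \citep{CKLS}. Its two-factor version is Gatheral's volatility model, see \citet{MPR}.

For the CKLS model, \citet{MRD} compare the maximum likelihood estimator, which contains stochastic integrals, with an estimator built from time integrals of powers of the process. The latter is usually less accurate in their simulations, and its limit law was found by \citet{PR}. This raises the question of how much is necessarily lost by using time integrals only. All such integrals are encoded in the occupation measure $\mu_T=\int_0^T\delta_{X_t}dt$. We allow every statistic that is measurable with respect to
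\[
\G_T=\sigma(X_0,X_T,\mu_T).
\]

Estimating equations with finitely many time averages were studied by \citet{HS}, \citet{CHLS}, \citet{Kessler} and \citet{Jacobsen}. Optimality within these classes gives no lower bound for general statistics, because an occupation measure has a fine structure that finitely many averages miss. See \citet{PPPY} and \citet{ZZ} for what can be read from this structure. The classical conditional limit theorems \citep{Holst} concern finite-dimensional statistics. \citet{WY} condition one-dimensional Brownian motion on its local times, and \citet{Pem} asks what the \emph{law} of the occupation measure determines. \citet{LY} study when local asymptotic normality survives a loss of information.

We show that for $d\le3$ the fine structure is asymptotically useless. The main result, Theorem~\ref{th:clt}, gives the limit law of the fluctuations of the path conditionally on $\G_T$. We deduce that $\G_T$ retains exactly the gradient part of the Fisher information (Theorem~\ref{th:lan}), and that explicit moment estimators approach the resulting bound (Theorem~\ref{th:est}). The best covariance attainable by moment equations is thus the best attainable by any function of $(X_0,X_T,\mu_T)$. Finally, we determine the likelihood ratio on $\G_T$ for fixed alternatives (Theorem~\ref{th:lik} and Corollary~\ref{cor:torus}).

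Section~\ref{sec:prel} collects properties of the process. Section~\ref{sec:ex} develops the main tool, the exchange of path segments. The conditional limit theorem is proved in Section~\ref{sec:clt} and applied to estimation in Section~\ref{sec:eff}. Fixed alternatives are treated in Section~\ref{sec:lik}, and Section~\ref{sec:exm} contains examples.

\section{Preliminaries}\label{sec:prel}

The state space $D$ is a connected open subset of $\R^d$ or a flat torus. We put $A=\sigma\sigma^\top$ and denote the generator by $L$. The letters $C,c$ stand for positive constants that do not depend on $T$, and $\|\cdot\|_p$ is the norm of $L^p(\Pb)$.

\begin{asm}
$d\le3$, the coefficients $B$ and $\sigma$ are smooth on $D$, and $\sigma$ is invertible. There is a smooth function $V\ge1$ with compact sublevel sets such that $LV\le C-cV$. The initial value has a density, which does not depend on the drift.
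\end{asm}

We write $\pi$ both for the invariant law and for its density. A \emph{circulation} is a vector field $w\in C_c^\infty(D;\R^d)$ with $\dv(\pi w)=0$.

\begin{prop}\label{prop:basic}
Let $K\subset D$ be compact.
\begin{enumerate}
\item Equation \eqref{sde} has a unique non-explosive strong solution and a unique invariant law, with a smooth positive density. The stationary solution is exponentially $\beta$-mixing.
\item The transition density $p_t(x,y)$ with respect to $\pi(dy)$ is smooth. It satisfies $p_t(x,y)\le C(t\wedge1)^{-d/2}$ if $x\in K$ or $y\in K$, and $p_t\ge c$ on $K^2$ for $t\in[1,2]$.
\item For $t\ge1$ the function
\[
\epsilon_t(z)=\sup_{s\ge t,\ x\in K}\big(|p_s(x,z)-1|+|p_s(z,x)-1|\big)
\]
satisfies $\epsilon_t\le C$ and $\sup_K\epsilon_t+\int\epsilon_t\,d\pi\le Ce^{-ct}$.
\item If $w$ is a circulation, the drifts $B+\theta w$, $\theta\in[0,1]$, satisfy the Assumption and have the same invariant law. The constants above can be chosen independently of $\theta$.
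\end{enumerate}
\end{prop}

\begin{proof}
Smoothness, positivity and the lower bound are local properties of parabolic equations \citep{Aronson}. The function $p_t(x,y)$ solves such an equation in each space variable and has $\pi$-integral one in each of them. The local $L^1$--$L^\infty$ estimate on cylinders of radius $c\sqrt{t\wedge1}$ gives the upper bound.

The Lyapunov condition gives non-explosion, $\int V\,d\pi<\infty$ and
\[
\|P_t(z,\cdot)-\pi\|_{TV}\le CV(z)e^{-ct},
\]
with constants determined by the Lyapunov and minorization constants \citep{MT,HM}. This proves the first statement. By the second one, $|p_s(z,x)-1|\le C\|P_{t-1}(z,\cdot)-\pi\|_{TV}$ for $s\ge t$ and $x\in K$. The same inequality holds for the reversed process, which has the same mixing coefficients. The third statement follows.

Finally, adding $\theta w$ changes $LV$ by a bounded function and preserves the equation $\int L\phi\,d\pi=0$ for $\phi\in C_c^\infty$. Hence $\pi$ remains invariant \citep[Thm.~4.9.17]{EK}, and all the estimates used are uniform in $\theta$.
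\end{proof}

Changing the initial density multiplies the law of the process by a function of $X_0$, which is $\G_T$-measurable. This preserves conditional expectations given $\G_T$ and convergence in probability. It also preserves the central limit theorems below, since they are mixing in the sense of R\'enyi. We therefore work with the stationary solution, defined for all $t\in\R$.

Let $\tau_s$ denote the time shift of random variables, $\F_{s,t}=\sigma(X_u,\,s\le u\le t)$ and $\F_t=\F_{-\infty,t}$. Let $\G_{s,t}$ be generated by $X_s$, $X_t$ and the occupation measure of $[s,t]$. All $\sigma$-fields are completed. For $\eta$ in the Hilbert space $\Kk=L^2(\F_0;\R^d)$ put
\[
M_t(\eta)=\int_0^t(\tau_s\eta)^\top dW_s .
\]
We regard $\Hh=L^2(\pi;\R^d)$ as a subspace of $\Kk$ via $h\mapsto h(X_0)$. Let $\Hh_0$ be the closure of $\{\sigma^\top\nabla\phi:\phi\in C_c^\infty(D)\}$, and let $\Pi$ be the orthogonal projection of $\Kk$ onto $\Hh_0$. By It\^o's formula,
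\begin{equation}\label{ito}
M_T(\sigma^\top\nabla\phi)=\phi(X_T)-\phi(X_0)-\int_0^TL\phi(X_t)\,dt .
\end{equation}
Thus $M_T(h)$ is $\G_T$-measurable for every $h\in\Hh_0$.

\begin{lem}\label{lem:helm}
A field $h\in\Hh$ belongs to $\Hh_0$ if and only if $h=\sigma^\top\nabla\phi$ for some $\phi\in H^1_{loc}(D)$. The fields $\sigma^{-1}w$, where $w$ is a circulation, are dense in $\Hh\ominus\Hh_0$.
\end{lem}

\begin{proof}
By de Rham's theorem \citep[Ch.~I, \S1]{Temam}, $h$ is orthogonal to all the fields $\sigma^{-1}w$ exactly when $h=\sigma^\top\nabla\phi$ with $\phi\in H^1_{loc}$. It remains to show that such an $h$ lies in $\Hh_0$. By truncation we may assume that $\phi$ is bounded.

Take a smooth non-increasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The equation $\int Lu\,d\pi=0$ for $u=\int_V^\infty\chi(t/n)\,dt$ gives
\[
\frac1{2n}\int|\chi'(V/n)|\,|\sigma^\top\nabla V|^2d\pi=\int\chi(V/n)\,LV\,d\pi\le C .
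\]
Hence $\sigma^\top\nabla[\chi(V/n)]\to0$ and $\sigma^\top\nabla[\phi\,\chi(V/n)]\to h$ in $\Hh$. Mollification completes the proof.
\end{proof}

A random variable is called \emph{local} if it is $\F_{s,t}$-measurable for some finite $s,t$. The next lemma is the martingale approximation of \citet{Gordin}.

\begin{lem}\label{lem:gordin}
If $\zeta\in L^4$ is local and $\E\zeta=0$, then there is $\eta\in\Kk$ such that $\int_0^t\tau_s\zeta\,ds-M_t(\eta)$ is bounded in $L^2$ for $t\ge0$.
\end{lem}

\begin{proof}
After a shift, $\zeta$ is $\F_0$-measurable. By mixing, $U=\int_0^\infty\E[\tau_s\zeta\mid\F_0]\,ds$ converges in $L^2$. The process $\tau_tU-U+\int_0^t\tau_s\zeta\,ds$ is a square integrable martingale, so it equals $\int_0^t\eta_s^\top dW_s$. Its increments commute with the shifts. By uniqueness of the integrand, $\tau_{-s}\eta_s$ is the same element $\eta$ of $\Kk$ for almost all $s$.
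\end{proof}

\section{Exchange of path segments}\label{sec:ex}

Two segments of a path with the same endpoints can be exchanged without changing $(X_0,X_T,\mu_T)$. If they run in opposite directions, they can be reversed and then exchanged. Transformations of this kind appear in \citet{DF}, \citet{PPPY} and \citet{Werner}. We use them to replace additive functionals of order $\sqrt T$ by variables of order one. We write
\[
Y\simeq Y'\quad\text{if}\quad\E[Y-Y'\mid\G_T]=0 .
\]

We shall also need to know the form of these variables. Call a family $(R_T)$ \emph{macroscopic} if for every $\varepsilon>0$ there are centered local variables $\zeta_1,\dots,\zeta_n\in L^4$, numbers $u_j\in[0,1]$ and a bounded Lipschitz function $\psi$ such that
\[
\limsup_{T\to\infty}\E\Big|R_T-\psi\Big(T^{-1/2}\int_0^{u_jT}\tau_s\zeta_j\,ds,\ j\le n\Big)\Big|\le\varepsilon .
\]
Macroscopic families form a linear space. It is closed in the seminorm $\limsup_T\|\cdot\|_1$ and invariant under the time reversal $t\mapsto T-t$.

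In this section $T\ge400$, and we fix a compact set $K$ with $\pi(K)>0$ and a number $\delta_0\ge3$. Constants may depend on $K$ and $\delta_0$. By Proposition~\ref{prop:basic}, all the $L^2$ bounds are uniform over the drifts $B+\theta w$, $\theta\in[0,1]$.

\subsection{The exchange identities}

A \emph{weight} is a jointly measurable family $f=(f_\ell)_{\ell\ge1}$ such that $f_\ell$ is $\F_{0,\ell}$-measurable, vanishes unless $(X_0,X_\ell)\in K^2$, and satisfies $\|f_\ell\|_6\le Ce^{-c\sqrt\ell}$. Let $\nu$ be the restriction of $\pi\otimes\pi$ to $K^2$, and put
\[
\bar f_\ell(x,y)=p_\ell(x,y)\,\E[f_\ell\mid X_0=x,X_\ell=y],\qquad\bar f=\int_1^{T/100}\bar f_\ell\,d\ell .
\]
Note that $\|\bar f_\ell\|_{L^6(\nu)}\le C\|f_\ell\|_6$. A \emph{prefix} is either the constant $\alpha=1$, or an $\F_{-\delta,0}$-measurable variable $\alpha$ with $\delta\le\delta_0$, $\|\alpha\|_{12}\le1$ and $\E[\alpha\mid X_0]=0$. In the second case we call it centered.

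Intervals $I,I'\subset[0,T]$ are \emph{separated} if $\inf I'-\sup I\ge T/10$. For such intervals we define random signed measures on $K^2$ by
\begin{align*}
m_{\alpha f}&=\int_Ids\int_1^{T/100}d\ell\;\tau_s(\alpha f_\ell)\,\delta_{(X_s,X_{s+\ell})},\\
m'_g&=\int_{I'}dt\int_1^{T/100}d\ell\;(\tau_{t-\ell}\,g_\ell)\,\delta_{(X_{t-\ell},X_t)} .
\end{align*}
Their means have the $\nu$-densities $|I|(\E\alpha)\bar f$ and $|I'|\bar g$. Let $\check m'_g$ be the image of $m'_g$ under $(x,y)\mapsto(y,x)$, and write $m^\circ=m-\E m$.

Take nested finite partitions of $K^2$ with mesh tending to zero, and let $\mathsf E_n$ be the corresponding averaging operators on $L^2(\nu)$. Put
\[
[m,m']_n=\sum_Q\frac{m(Q)\,m'(Q)}{\nu(Q)},
\]
where $Q$ runs over the cells of the $n$th partition with $\nu(Q)>0$. The following lemma is the only place where we use $d\le3$.

\begin{lem}\label{lem:pair}
Let $m=m_{\alpha f}$, and let $m'$ be $m'_g$ or $\check m'_g$. Then $[m^\circ,m'^\circ]_n$ converges in $L^2$ to a limit $[m^\circ,m'^\circ]$, and
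\[
\big\|[m^\circ,m'^\circ]\big\|_2^2\le C(1+|I|)\,T .
\]
If $\alpha$ is centered, the right-hand side can be multiplied by $\delta^{1/4}$. If the endpoints of $I/T$ and $I'/T$ converge, then $T^{-1}[m^\circ,m'^\circ]$ is macroscopic.
\end{lem}

\begin{proof}
In this proof $\|\cdot\|$ is the norm of $L^2(\nu\otimes\nu)$. Fix $\mathbf t=(s_1,\ell_1,s_2,\ell_2)$ such that the four times $s_i$, $s_i+\ell_i$ are distinct, and let $\Delta_1,\Delta_2,\Delta_3$ be the gaps between them. Put $Y_i=\tau_{s_i}(\alpha f_{\ell_i})$ and $\mathbf x_i=(X_{s_i},X_{s_i+\ell_i})$. The density $q$ of $(\mathbf x_1,\mathbf x_2)$ is a product of three transition densities. The measure $\E[Y_1Y_2;(\mathbf x_1,\mathbf x_2)\in\cdot\,]$ has the density $\varrho_{\mathbf t}=q\,\E[Y_1Y_2\mid\mathbf x_1,\mathbf x_2]$, so
\begin{equation}\label{kern}
\|\varrho_{\mathbf t}\|\le\big(\sup\nolimits_{K^4}q\big)^{1/2}\|Y_1Y_2\|_2\le Ce^{-c\sqrt{\ell_1}-c\sqrt{\ell_2}}\prod_{j=1}^3(\Delta_j\wedge1)^{-d/4}.
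\end{equation}
Since $d/4\le3/4$, the integrals of the last product over unit cubes in $(s_2,\ell_1,\ell_2)$ are uniformly bounded.

Let $\varrho^\circ_{\mathbf t}=\varrho_{\mathbf t}-(\E\alpha)^2\bar f_{\ell_1}\otimes\bar f_{\ell_2}$. If $\alpha=1$ and $s_2>s_1+\ell_1+1$, then
\[
\varrho^\circ_{\mathbf t}=\bar f_{\ell_1}(x_1,y_1)\big(p_{s_2-s_1-\ell_1}(y_1,x_2)-1\big)\bar f_{\ell_2}(x_2,y_2),
\]
and the middle factor decays exponentially. If $\alpha$ is centered, then $\varrho_{\mathbf t}=0$ for $|s_2-s_1|>\delta$, because the earlier prefix has zero mean given the future. Moreover, if $|s_2-s_1|<1$, then $|s_2-s_1|$ is one of the gaps. Consequently,
\begin{equation}\label{kint}
\iiint\|\varrho^\circ_{\mathbf t}\|\,ds_2\,d\ell_1\,d\ell_2\le
\begin{cases}C,&\alpha=1,\\ C\delta^{1/4},&\alpha\text{ centered}.\end{cases}
\end{equation}
So the densities $\Sigma$ and $\Sigma'$ of $\E[m^\circ\otimes m^\circ]$ and $\E[m'^\circ\otimes m'^\circ]$ satisfy $\|\Sigma\|\le C|I|$ and $\|\Sigma'\|\le CT$. By dominated convergence in \eqref{kint},
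\begin{equation}\label{tight}
\sup_TT^{-1}\|(1-\mathsf E_n)^{\otimes2}\Sigma'\|\to0,\qquad n\to\infty .
\end{equation}

Let $u$ be the midpoint of the gap between $I$ and $I'$. All the segments involved are at distance at least $T/25$ from $u$. Given $X_u=z$, the measures $m$ and $m'$ are independent. The conditioning multiplies each first or second moment kernel by one transition density, which links $z$ to the endpoint nearest to $u$ in time. Hence the conditional versions of $\Sigma,\Sigma'$ satisfy
\[
\|\Sigma_z-\Sigma\|+\|\Sigma'_z-\Sigma'\|\le CT^2\epsilon_{T/25}(z).
\]
For centered $\alpha$ we also have $\|\Sigma_z\|\le C|I|\delta^{1/4}$ for all $z$, since this transition density is bounded. By conditional independence, for $n'>n$,
\[
\big\|[m^\circ,m'^\circ]_{n'}-[m^\circ,m'^\circ]_n\big\|_2^2=\int\big\langle\Sigma_z,(\mathsf E_{n'}-\mathsf E_n)^{\otimes2}\Sigma'_z\big\rangle\,\pi(dz),
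\]
and $\|[m^\circ,m'^\circ]_n\|_2^2$ is given by the same formula with $\mathsf E_n^{\otimes2}$. The convergence and both bounds now follow from Proposition~\ref{prop:basic}(3).

By \eqref{tight}, it suffices to prove the last claim for $T^{-1}[m^\circ,m'^\circ]_n$ with $n$ fixed. This family is bounded in $L^2$, and it is a polynomial in the variables $T^{-1/2}m^\circ(Q)$ and $T^{-1/2}m'^\circ(Q)$. By \eqref{kint}, restricting these variables to $\ell\le N$ causes an $L^2$ error that tends to zero as $N\to\infty$, uniformly in $T$. The restricted variables are normalized time integrals of centered local variables. Truncating the polynomial finishes the proof.
\end{proof}

Let $\rho,\rho'$ be the densities of $\E m$ and $\E m'$. Since $\E|m(\psi)|+\E|m'(\psi)|\le CT\|\psi\|_{L^2(\nu)}$, the sequence $[m,m']_n$ converges in $L^1$ to
\begin{equation}\label{expand}
[m,m']=[m^\circ,m'^\circ]+m(\rho')+m'(\rho)-\int\rho\rho'\,d\nu .
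\end{equation}
We say that a weight $f^\dagger$ is the \emph{mirror image} of $f$ if, for each $\ell$, the signed measure $f^\dagger_\ell\Pb$ on paths indexed by $[0,\ell]$ is the time reversal of $f_\ell\Pb$.

\begin{lem}\label{lem:swap}
For all weights $f,g$ and every prefix $\alpha$,
\begin{equation}\label{swap}
[m_{\alpha f},m'_g]\simeq[m_{\alpha g},m'_f].
\end{equation}
If $f$ and $g$ have mirror images, then also
\begin{equation}\label{rev}
[m_f,\check m'_g]\simeq[m_{g^\dagger},\check m'_{f^\dagger}].
\end{equation}
\end{lem}

\begin{proof}
By the monotone class theorem it suffices to test against the variables
\[
F=\psi_0(X_0)\,\psi_1(X_T)\,e_{0,T},\qquad e_{s,t}=\exp\int_s^tq(X_u)\,du,
\]
with bounded $\psi_0,\psi_1$ and $q\in C_c^\infty(D)$. Let $p^q_t$ be the Feynman--Kac kernel with respect to $\pi$; it is continuous by parabolic regularity. Put
\begin{gather*}
a_s(x)=\E[\psi_0(X_0)\,e_{0,s}\,\tau_s\alpha\mid X_s=x],\qquad b_t(y)=\E[e_{t,T}\,\psi_1(X_T)\mid X_t=y],\\
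S^f_\ell(x,y)=p_\ell(x,y)\,\E[f_\ell\,e_{0,\ell}\mid X_0=x,X_\ell=y].
\end{gather*}
By the Markov property, $\E\big[F\,[m_{\alpha f},m'_g]_n\big]$ is the integral over $s,\ell,t,\ell'$ of
\[
\iint a_s(x)S^f_\ell(x,y)\,p^q_{t-s-\ell-\ell'}(y,x')\,S^g_{\ell'}(x',y')b_t(y')\,k_n\,d\nu\,d\nu,
\]
where $k_n((x,y),(x',y'))$ is the kernel of $\mathsf E_n$. The functions $a_sS^f_\ell$ and $S^g_{\ell'}b_t$ are bounded in $L^2(\nu)$ for fixed $T$, and $p^q$ is uniformly continuous on $K^2$. Hence this expression converges boundedly to
\[
\int a_s(x)\,S^f_\ell(x,y)\,S^g_{\ell'}(x,y)\,p^q_{t-s-\ell-\ell'}(y,x)\,b_t(y)\,d\nu .
\]
The limit is symmetric in $(f,\ell)$ and $(g,\ell')$, which proves \eqref{swap}. For $\check m'_g$ the limit is
\[
\int a_s(x)\,S^f_\ell(x,y)\,S^g_{\ell'}(y,x)\,p^q_{t-s-\ell-\ell'}(y,y)\,b_t(x)\,d\nu .
\]
Since $e_{0,\ell}$ is invariant under reversal, $S^{f^\dagger}_\ell(x,y)=S^f_\ell(y,x)$, and \eqref{rev} follows.
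\end{proof}

\subsection{Conditionally centered functionals}

We first construct a weight with constant mean density. Let $B^{\rm sym}$ be the drift of the $\pi$-symmetric operator $L^{\rm sym}=(2\pi)^{-1}\dv(\pi A\nabla\,\cdot\,)$, where $\pi$ is the invariant density, and let $j=\sigma^{-1}(B^{\rm sym}-B)$. For a smooth connected relatively compact domain $U\subset D$ put
\[
Z^U_{s,t}=\ind\{X_u\in U,\ s\le u\le t\}\exp\Big\{\int_s^tj(X_u)^\top dW_u-\frac12\int_s^t|j(X_u)|^2du\Big\}.
\]
This variable has all moments. By Girsanov's theorem, $Z^U_{0,t}\Pb$ describes the $L^{\rm sym}$-diffusion started from $\pi$ and killed outside $U$. This measure is invariant under time reversal, and its transition density $p^U_t$ is continuous, symmetric and positive on $U^2$. Choose such a domain $U'\supset K$ and set
\[
\kappa_\ell=\ind\{1\le\ell\le2\}\,\ind_{K^2}(X_0,X_\ell)\,\frac{Z^{U'}_{0,\ell}}{p^{U'}_\ell(X_0,X_\ell)} .
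\]
Then $\kappa$ is a weight, $\kappa^\dagger=\kappa$, and $\bar\kappa_\ell=\bar\kappa=1$ on $K^2$ for $\ell\in[1,2]$.

\begin{lem}\label{lem:junc}
Let $\delta\le\delta_0$, let $\alpha$ be $\F_{-\delta,0}$-measurable, and let $\zeta$ be $\F_{0,\delta}$-measurable. Suppose that both variables vanish on $\{X_0\notin K\}$, have zero mean given $X_0$, and have $L^{12}$ norm at most one.
\begin{enumerate}
\item For every interval $I\subset[0,T]$,
\[
\int_I\tau_s(\alpha\zeta)\,ds\simeq R_T,\qquad\|R_T\|_2\le C\delta^{1/8}.
\]
If the endpoints of $I/T$ converge, then $(R_T)$ is macroscopic.
\item For separated intervals $I,I'$,
\[
\int_I\tau_s\zeta\,ds\simeq\frac{|I|}{|I'|}\int_{I'}\tau_s\zeta\,ds+R_T,\qquad\|R_T\|_2\le\frac{C\sqrt{(1+|I|)T}}{|I'|}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We extend $\zeta$ to a weight by means of a regeneration time. Let $c_0$ be the lower bound in Proposition~\ref{prop:basic}(2), and let $t_k=\delta_0+2k$, $k\ge0$. For $\ell\in[t_k+1,t_k+2)$ define
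\[
q_\ell=\frac{c_0\,\ind_{K^2}(X_{t_k},X_\ell)}{p_{\ell-t_k}(X_{t_k},X_\ell)}\le1,\qquad H_k=\int_{t_k+1}^{t_k+2}q_\ell\,d\ell,\qquad\gamma_\ell=q_\ell\prod_{i<k}(1-H_i),
\]
and put $\gamma_\ell=0$ for all other $\ell$. We have $\E H_k=c_0\pi(K)^2$. Keeping about $\sqrt k$ factors at mutual distances about $\sqrt k$ and using mixing, we get $\E\prod_{i<k}(1-H_i)\le Ce^{-c\sqrt k}$. Thus $\int\gamma_\ell\,d\ell=1$ a.s., and $f_\ell=\zeta\gamma_\ell$ is a weight.

For bounded $\psi$ we have $\E[q_\ell\psi(X_\ell)\mid\F_{t_k}]=c_0\ind_K(X_{t_k})\int_K\psi\,d\pi$. Summing over $k$ and comparing with the case $\psi=1$, we obtain
\[
\E\Big[\int\gamma_\ell\,\psi(X_\ell)\,d\ell\,\Big|\,\F_{\delta_0}\Big]=\frac1{\pi(K)}\int_K\psi\,d\pi .
\]
Since $\E[\zeta\mid X_0]=0$, this gives $\int_1^\infty\bar f_\ell\,d\ell=0$. Therefore
\begin{equation}\label{trunc}
\|\bar f\|_{L^6(\nu)}+\Big\|\zeta-\int_1^{T/100}f_\ell\,d\ell\Big\|_6\le Ce^{-c\sqrt T}.
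\end{equation}

To prove the first statement, suppose that $I\subset[0,T/2]$ and take $I'=[3T/4,T]$. By \eqref{swap} with $g=\kappa$ and \eqref{expand},
\[
m_{\alpha f}(1)\simeq m_{\alpha\kappa}(\bar f)+\frac4T\big([m^\circ_{\alpha\kappa},m'^\circ_f]-[m^\circ_{\alpha f},m'^\circ_\kappa]\big).
\]
The last term is covered by Lemma~\ref{lem:pair}. By \eqref{trunc}, both $m_{\alpha\kappa}(\bar f)$ and $m_{\alpha f}(1)-\int_I\tau_s(\alpha\zeta)ds$ have the form $\int_I\tau_s(\alpha\zeta')ds$, where $\zeta'$ is $\F_{0,\infty}$-measurable and $\|\zeta'\|_4\le Ce^{-c\sqrt T}$. Values of the integrand at times more than $\delta$ apart are orthogonal. So these terms have $L^2$ norm at most $C\sqrt{T\delta}\,e^{-c\sqrt T}$.

This argument uses only the Markov property, mixing, the properties of the transition kernels, and a weight with $\bar\kappa=1$. It therefore applies to the reversed process $X_{T-t}$, which generates the same $\G_T$ and for which $\alpha$ and $\zeta$ exchange roles. This covers $I\subset[T/2,T]$. A general interval is split at $T/2$.

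For the second statement we use \eqref{swap} with the prefix $1$ and obtain
\[
[m^\circ_f,m'^\circ_\kappa]+|I'|\,m_f(1)+|I|\,m'_\kappa(\bar f)\simeq[m^\circ_\kappa,m'^\circ_f]+|I'|\,m_\kappa(\bar f)+|I|\,m'_f(1).
\]
Apart from the truncation error \eqref{trunc}, $m_f(1)$ equals $\int_I\tau_s\zeta\,ds$, and $m'_f(1)$ differs from $\int_{I'}\tau_s\zeta\,ds$ by at most $\int2\ell\|f_\ell\|_2\,d\ell\le C$ in $L^2$. It remains to divide by $|I'|$ and to apply Lemma~\ref{lem:pair} and \eqref{trunc}.
\end{proof}

\begin{cor}\label{cor:edge}
Let $\zeta\in L^2(\F_{0,\delta})$ and $\alpha\in L^2(\F_{-\delta,0})$ have zero mean given $X_0$. Then $\E[\zeta\mid\G_T]\to0$ and $\E[\tau_T\alpha\mid\G_T]\to0$ in $L^2$.
\end{cor}

\begin{proof}
As $K$ and $\delta_0$ are arbitrary, by approximation and scaling we may assume that $\zeta$ is as in Lemma~\ref{lem:junc}. Its second statement with $I=[0,\varepsilon]$ and $I'=[T/2,T]$ shows that $\E[\varepsilon^{-1}\int_0^\varepsilon\tau_s\zeta\,ds\mid\G_T]\to0$. Now let $\varepsilon\to0$ and use the $L^2$-continuity of the shifts. The claim for $\alpha$ follows by time reversal.
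\end{proof}

\subsection{Circulations}

\begin{prop}\label{prop:circ}
Let $w$ be a circulation and $h=\sigma^{-1}w$. Then $M_T(h)\simeq R_T$, where $(R_T)$ is macroscopic and $\|R_T\|_2\le C$.
\end{prop}

\begin{proof}
In this proof $R_T$ denotes a macroscopic family with $\|R_T\|_2\le C$, which may change from line to line.

\emph{Step 1: a functional that is odd under reversal.} Choose a domain $U$ as above that contains the support of $w$, and let $K=\bar U$. Let $\varphi>0$ be the principal Dirichlet eigenfunction on $U$, $L^{\rm sym}\varphi=-\lambda\varphi$. Extended by zero, it is a Lipschitz function. On the torus we take $U=U'=D$, $\varphi=1$ and $\lambda=0$. Put
\begin{gather*}
Z_{s,t}=e^{\lambda(t-s)}Z^U_{s,t},\qquad N_{s,t}=\int_s^t(\varphi^{-2}A^{-1}w)(X_u)^\top\circ dX_u,\\
\Phi_{s,t}=\varphi(X_s)\,Z_{s,t}\,N_{s,t}\,\varphi(X_t),
\end{gather*}
where the integral is a Stratonovich one. Time reversal preserves $Z_{s,t}\Pb$ and changes the sign of $N_{s,t}$. So it changes the sign of the measure $\Phi_{s,t}\Pb$.

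Let $G_+=Z_{0,\delta}\varphi(X_\delta)$ and $G_-=\varphi(X_{-\delta})Z_{-\delta,0}$. Given $X_0\in U$, the variable $G_+/\varphi(X_0)$ is the density of the diffusion with generator $(2\varphi^2\pi)^{-1}\dv(\varphi^2\pi A\nabla\,\cdot\,)$. Under that law the drift of $N$ is $(2\varphi^2\pi)^{-1}\dv(\pi w)=0$. Together with time reversal, this shows that the four variables
\begin{equation}\label{four}
G_+-\varphi(X_0),\qquad G_+N_{0,\delta},\qquad G_--\varphi(X_0),\qquad G_-N_{-\delta,0}
\end{equation}
have zero mean given $X_0$. They vanish on $\{X_0\notin K\}$.

For $\delta\le1$ they are $O(\sqrt\delta)$ in every $L^p$. Indeed, this is true of $N_{0,\delta}$ and of the oscillation of $\varphi(X)$ over $[0,\delta]$, since the coefficients are bounded near $K$. It is also true of $Z_{0,\delta}-1$ on the event that the path stays in $U$. On the complementary event $\varphi(X)$ vanishes somewhere in $[0,\delta]$, so it is bounded by its oscillation.

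\emph{Step 2: dyadic decomposition.} Since $Z$ is multiplicative and $N$ is additive,
\[
\Phi_{-\delta,\delta}-\Phi_{-\delta,0}-\Phi_{0,\delta}=G_-N_{-\delta,0}\big(G_+-\varphi(X_0)\big)+\big(G_--\varphi(X_0)\big)G_+N_{0,\delta}.
\]
For $\delta=2^{-n}$ denote this variable by $2^{-n}\Psi_n$. By Step 1, Lemma~\ref{lem:junc}(1) applies to both terms of $\Psi_n$, up to a constant factor independent of $n$.

Next, $N_{0,\delta}=\int_0^\delta(\varphi^{-2}h)(X_u)^\top dW_u+O(\delta)$. The estimates of Step 1 then give $\|\Phi_{0,\delta}-M_\delta(h)\|_2\le C\delta$. These errors are martingale differences, so the sum of $\Phi$ over the dyadic intervals of length $2^{-n}$ in $[0,1]$ converges to $M_1(h)$ in $L^2$. Writing $\Phi=\Phi_{0,1}$, we get
\[
\Phi=M_1(h)+\sum_{n\ge1}2^{-n}\sum_{0<i<2^n,\ i\text{ odd}}\tau_{i2^{-n}}\Psi_n .
\]
Let $J\subset[0,T-1]$ be an interval such that the endpoints of $J/T$ converge. We integrate the shifts of the last identity over $J$. By Lemma~\ref{lem:junc}(1), level $n$ contributes a macroscopic term of norm at most $C2^{-n/8}$. Hence
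\begin{equation}\label{dyad}
\int_J\tau_s\Phi\,ds\simeq\int_J\big(M_{s+1}(h)-M_s(h)\big)\,ds+R_T .
\end{equation}

\emph{Step 3: reversal.} For $\ell\in[3,4]$ put
\[
f_\ell=\frac{\kappa_1\,(\tau_1\Phi)\,(\tau_2\kappa_{\ell-2})}{\pi(K)^2},\qquad f^\dagger_\ell=-\frac{\kappa_{\ell-2}\,(\tau_{\ell-2}\Phi)\,(\tau_{\ell-1}\kappa_1)}{\pi(K)^2},
\]
and let both weights vanish for other $\ell$. By Step 1 they are mirror images. Their mean densities are multiples of $\E\Phi=0$. For separated intervals of length $T/4$, relation \eqref{rev} with $g=\kappa$, formula \eqref{expand} and Lemma~\ref{lem:pair} give
\begin{equation}\label{odd}
m_f(1)-m'_{f^\dagger}(1)\simeq R_T .
\end{equation}

The variables $m_f(1)$ and $-m'_{f^\dagger}(1)$ are integrals over $s\in I+1$ and $s\in I'-2$, respectively, of expressions $\tau_s(k_-\Phi k_+)$. In both cases $k_-$ is $\F_{-2,0}$-measurable with $\E[k_-\mid X_0]=\ind_K(X_0)$, and $k_+$ is $\F_{1,3}$-measurable with $\E[k_+\mid X_1]=\ind_K(X_1)$. Both are non-negative and have all moments. We write
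\[
k_-\Phi k_+-\Phi=\big(k_--\ind_K(X_0)\big)\cdot\Phi k_++\Phi\cdot\big(k_+-\ind_K(X_1)\big).
\]
By Step 1, $\E[\Phi\mid X_0]=\E[\Phi\mid X_1]=0$. So Lemma~\ref{lem:junc}(1) applies to the first product at time $0$ and to the second at time $1$, and the factors $k_\pm$ can be removed from \eqref{odd}.

Now take for $(I,I')$ the first and third quarters of $[0,T]$, then the second and fourth, and add the results. With \eqref{dyad} we obtain
\[
\Big(\int_1^{T/2+1}+\int_{T/2-2}^{T-2}\Big)\big(M_{s+1}(h)-M_s(h)\big)\,ds\simeq R_T .
\]

\emph{Step 4: boundary terms.} The left-hand side differs from $M_T(h)$ by three terms $\int\chi(t)\,dM_t(h)$. The functions $\chi$ are translates of fixed bounded deterministic functions, supported in $[0,2]$, $[T/2-2,T/2+2]$ and $[T-2,T]$. These terms are bounded in $L^2$, so it suffices to show that their conditional means given $\G_T$ tend to zero.

For the first term this is Corollary~\ref{cor:edge}. For the second we condition first on $\F_s\vee\G_{s,T}\supset\G_T$ with $s=T/2-2$, and use the Markov property and the same corollary. The third term has zero mean given $X_T$, because for $\psi\in C_c^\infty(D)$ its covariance with $\psi(X_T)$ equals
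\[
\int\chi(t)\int w^\top\nabla P_{T-t}\psi\,d\pi\,dt=0 .
\]
So Corollary~\ref{cor:edge} applies to it as well.
\end{proof}

\section{Conditional limit theorem}\label{sec:clt}

We begin with the conditional means.

\begin{lem}\label{lem:mean}
For all $\eta\in\Kk$ and $u\in[0,1]$,
\[
T^{-1/2}\big\|\E[M_{uT}(\eta)\mid\G_T]-uM_T(\Pi\eta)\big\|_2\to0,\qquad T\to\infty .
\]
\end{lem}

\begin{proof}
The expression is equicontinuous in $(\eta,u)$, so it is enough to consider dense sets. By the stochastic Fubini theorem,
\begin{equation}\label{smooth}
\Big\|M_t(\eta)-\int_0^t\tau_s\frac{\eta^\top(W_\delta-W_0)}\delta\,ds\Big\|_2\le\sqrt t\sup_{s\le\delta}\|\tau_s\eta-\eta\|_2+C\sqrt\delta\,\|\eta\|_2 .
\end{equation}

Bounded local $\eta$ with $\E[\eta\mid X_0]=0$ that vanish when $X_0$ is outside a compact set are dense in $\Kk\ominus\Hh$. For such $\eta$ the claim follows from \eqref{smooth} and Lemma~\ref{lem:junc}(1), if we let $T\to\infty$ and then $\delta\to0$.

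Let $h\in\Hh$ be bounded and compactly supported, and put $\zeta=h(X_0)^\top(W_\delta-W_0)/\delta$. Divide $[0,T]$ into $n\ge100$ equal blocks. For any two blocks there is a third at distance at least $T/10$ from both. By Lemma~\ref{lem:junc}(2), the integrals of $\tau_s\zeta$ over all the blocks have the same conditional mean up to $O(1)$ in $L^2$. With \eqref{smooth} this gives
\[
\|\E[M_{uT}(h)-uM_T(h)\mid\G_T]\|_2=o(\sqrt T)
\]
for rational $u$, and then for all $u$ and all $h\in\Hh$. Finally, $M_T(\Pi h)$ is $\G_T$-measurable, while $\|\E[M_T(h-\Pi h)\mid\G_T]\|_2=o(\sqrt T)$ by Lemma~\ref{lem:helm} and Proposition~\ref{prop:circ}.
\end{proof}

The conditional means determine the whole conditional law. The argument is the one that characterizes continuous harnesses, see \citet{MY}.

\begin{thm}\label{th:clt}
Let $\eta=(\eta_1,\dots,\eta_n)\in\Kk^n$ and
\[
Y_T(u)=T^{-1/2}\big(M_{uT}(\eta)-uM_T(\Pi\eta)\big),\qquad u\in[0,1].
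\]
Let $Y$ be the continuous centered Gaussian process with
\[
\E Y_i(u)Y_j(v)=(u\wedge v)\langle\eta_i,\eta_j\rangle-uv\langle\Pi\eta_i,\Pi\eta_j\rangle .
\]
Then for every bounded continuous function $\psi$ on $C([0,1];\R^n)$,
\[
\E[\psi(Y_T)\mid\G_T]\to\E\psi(Y)\quad\text{in probability as }T\to\infty .
\]
\end{thm}

\begin{proof}
By linearity we may assume that the $\eta_i$ are orthonormal and that each lies in $\Hh_0$ or in $\Hh_0^\perp$. Let $P$ be the projection of $\R^n$ onto the coordinates of the first kind. By the ergodic theorem and the martingale invariance principle, $N_T(u)=T^{-1/2}M_{uT}(\eta)$ converges in law to a standard Wiener process $N$.

Let $F_T$ be $\G_T$-measurable with $|F_T|\le1$, and let $(F,N)$ be a limit in law of $(F_T,N_T)$ along a subsequence. It suffices to show that $F$ is independent of $Y(u)=N(u)-uPN(1)$. Indeed, we can then take for $F_T$ the sign of $\E[\psi(Y_T)\mid\G_T]-\E\psi(Y)$.

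Fix $u<v<1$. The variables $F_T$, $PN_T(1)$ and $N_T(r)$, $r\le u$, are measurable with respect to $\F_{uT}\vee\G_{uT,T}$. Approximating $\eta$ by local variables, we see that $N_T(v)-N_T(u)$ is within $o(1)$ in $L^2$ of an $\F_{uT,\infty}$-measurable variable. By the Markov property and Lemma~\ref{lem:mean}, applied on $[uT,T]$,
\[
\E[N_T(v)-N_T(u)\mid\F_{uT}\vee\G_{uT,T}]-\frac{v-u}{1-u}P\big(N_T(1)-N_T(u)\big)\to0\quad\text{in }L^2 .
\]
Let $\mathcal A_u=\sigma(F,\,PN(1),\,N(r),\,r\le u)$. Passing to the limit, we get
\[
\E[N(v)-N(u)\mid\mathcal A_u]=\frac{v-u}{1-u}P\big(N(1)-N(u)\big).
\]
It follows that $P(N(1)-N(u))/(1-u)$ is an $(\mathcal A_u)$-martingale, and hence so is
\[
\tilde N(u)=N(u)-\int_0^u\frac{P(N(1)-N(r))}{1-r}\,dr .
\]
The process $\tilde N$ is continuous and has the same quadratic variation as $N$. By L\'evy's theorem it is a Wiener process independent of $\mathcal A_0$, and so of $F$. Finally, $Y(0)=0$ and $dY=d\tilde N-(1-u)^{-1}PY\,du$, so $Y$ is a function of $\tilde N$.
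\end{proof}

\begin{remark}\label{rem:four}
The restriction $d\le3$ is sharp. Let $d\ge4$ and let $\sigma$ be constant. By Girsanov's theorem and \citet{DEK}, the path has no double points. The support of $\mu_T$ is then an arc, and $X_t$ is the point for which the subarc starting at $X_0$ has mass $t$. Thus $\G_T=\F_{0,T}$, and Theorems~\ref{th:clt}, \ref{th:lan} and~\ref{th:lik} fail.
\end{remark}

\section{Efficient estimation of drift parameters}\label{sec:eff}

Consider the drifts $B_0+\sum_{i=1}^p\vartheta_iB_i$, where $\vartheta$ ranges over an open subset of $\R^p$. We suppose that each of them satisfies the Assumption. We fix $\vartheta$, use the notation of Section~\ref{sec:prel} for the corresponding process, and suppose that $h_i=\sigma^{-1}B_i\in\Hh$. Put
\[
\I=\big(\langle h_i,h_j\rangle\big),\qquad\J=\big(\langle\Pi h_i,\Pi h_j\rangle\big).
\]
If $\I$ is invertible, the maximum likelihood estimator based on the whole path has the asymptotic covariance $\I^{-1}$.

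\subsection{The lower bound}

\begin{thm}\label{th:lan}
The family of laws restricted to $\G_T$ is locally asymptotically normal with information matrix $\J$. That is, for $v\in\R^p$,
\[
\log\frac{d\Pb_{\vartheta+v/\sqrt T}}{d\Pb_\vartheta}\bigg|_{\G_T}=v^\top\Delta_T-\frac12v^\top\J v+o_{\Pb_\vartheta}(1),
\]
where $\Delta_T=T^{-1/2}(M_T(\Pi h_i))_{i\le p}$ converges in law to $\Normal(0,\J)$.
\end{thm}

\begin{proof}
Let $h=\sum v_ih_i$ and $h'=h-\Pi h$. By Girsanov's theorem and the ergodic theorem, the likelihood ratio of the whole path is $\mathcal L_T=U_TU'_T+o_{\Pb}(1)$, where
\[
U_T=e^{v^\top\Delta_T-v^\top\J v/2},\qquad U'_T=e^{M_T(h')/\sqrt T-\langle h',h'\rangle/2}.
\]
The pair $(U_T,U'_T)$ converges in law to a pair $(U,U')$ of independent lognormal variables with mean one. Since $\E\mathcal L_T=1$, the family $(\mathcal L_T)$ is uniformly integrable as $T\to\infty$. Hence
\[
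\lim_{n\to\infty}\limsup_{T\to\infty}\E\big|\mathcal L_T-(U_T\wedge n)(U'_T\wedge n)\big|=0 .
\]
The variable $U_T$ is $\G_T$-measurable, and $\E[U'_T\wedge n\mid\G_T]\to\E(U'\wedge n)$ by Theorem~\ref{th:clt}. Therefore $\E[\mathcal L_T\mid\G_T]-U_T\to0$ in probability.
\end{proof}

Recall that an estimator $\vartheta^*_T$ is regular if $\sqrt T(\vartheta^*_T-\vartheta)-v$ has a limit law under $\Pb_{\vartheta+v/\sqrt T}$ that does not depend on $v$.

\begin{cor}\label{cor:bound}
Let $\vartheta^*_T$ be any $\G_T$-measurable estimator.
\begin{enumerate}
\item If $\J$ is invertible, then for every $x\in\R^p$,
\[
\lim_{r\to\infty}\liminf_{T\to\infty}\sup_{|\vartheta'-\vartheta|\le r/\sqrt T}T\,\E_{\vartheta'}\big(x^\top(\vartheta^*_T-\vartheta')\big)^2\ge x^\top\J^{-1}x .
\]
If $\vartheta^*_T$ is regular, its limit law is a convolution of $\Normal(0,\J^{-1})$ with another law.
\item If $\J$ is singular, then $\vartheta^*_T$ is not regular.
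\item $\J=\I$ if and only if each field $A^{-1}B_i$, $i=1,\dots,p$, is a gradient.
\end{enumerate}
\end{cor}

\begin{proof}
The first statement consists of H\'ajek's minimax and convolution theorems for locally asymptotically normal families \citep[Ch.~II]{IH}. If $\J v=0$ with $v\ne0$, then the total variation distance between $\Pb_\vartheta$ and $\Pb_{\vartheta+v/\sqrt T}$ on $\G_T$ tends to zero. The limit law of a regular estimator would then be invariant under the shift by $v$, which is impossible. Finally, $\J=\I$ means that all $h_i$ belong to $\Hh_0$, and Lemma~\ref{lem:helm} applies.
\end{proof}

\subsection{Estimators that approach the bound}

Choose $\phi_1,\phi_2,\ldots\in C_c^\infty(D)$ with linearly independent gradients, such that their span, together with the constants, is dense in $C_c^1(D)$. Let $L_0$ be the generator with drift $B_0$. For $j,l\le k$ and $i\le p$ put
\begin{gather*}
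y_j=\phi_j(X_T)-\phi_j(X_0)-\int L_0\phi_j\,d\mu_T,\\
H_{ji}=\int\nabla\phi_j^\top B_i\,d\mu_T,\qquad G_{jl}=\int\nabla\phi_j^\top A\nabla\phi_l\,d\mu_T .
\end{gather*}
The optimally weighted moment estimator of the type introduced by \citet{HS} is
\[
\tilde\vartheta_{T,k}=(H^\top G^{-1}H)^{-1}H^\top G^{-1}y .
\]

\begin{thm}\label{th:est}
Let $\J$ be invertible. For all large $k$ the estimator $\tilde\vartheta_{T,k}$ is strongly consistent, regular and asymptotically normal. Its asymptotic covariance tends to $\J^{-1}$ as $k\to\infty$.
\end{thm}

\begin{proof}
Let $\Pi_k$ be the projection onto the span of $\sigma^\top\nabla\phi_j$, $j\le k$, and let $\J_k=(\langle\Pi_kh_i,\Pi_kh_j\rangle)$. Then $\J_k\to\J$, so $\J_k$ is invertible for large $k$. By \eqref{ito}, $y=H\vartheta+(M_T(\sigma^\top\nabla\phi_j))_{j\le k}$. By the ergodic theorem, $G/T$ and $H/T$ converge a.s., and $T^{-1}H^\top G^{-1}H\to\J_k$. The strong law for martingales gives consistency. Moreover,
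\[
\sqrt T(\tilde\vartheta_{T,k}-\vartheta)=\J_k^{-1}\,T^{-1/2}\big(M_T(\Pi_kh_i)\big)_{i\le p}+o_{\Pb}(1).
\]
The right-hand side has the limit law $\Normal(0,\J_k^{-1})$. Its asymptotic covariance with $T^{-1/2}(M_T(h_i))_{i\le p}$ is the identity matrix, so regularity follows from Le Cam's third lemma.
\end{proof}

\begin{remark}
Corollary~\ref{cor:bound} and Theorem~\ref{th:est} also hold for a deterministic initial value, because $X_1$ has a density. Indeed, on $\F_{0,1}\vee\G_{1,T}\supset\G_T$ the likelihood ratio is the product of a factor for $[0,1]$, which tends to one, and a factor to which Theorem~\ref{th:lan} applies.
\end{remark}

\section{The likelihood ratio for fixed alternatives}\label{sec:lik}

Let $w$ be a circulation, and let $\Pb_\theta$ be the law of the process with drift $B+\theta w$, $\theta\in[0,1]$. Choose linearly independent functions $e_1,e_2,\ldots\in C_c^\infty(D)$ with $\int e_j\,d\pi=0$ whose span is dense among the centered functions in $L^4(\pi)$. Put
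\[
\xi^k_T=T^{-1/2}\Big(\int e_j\,d\mu_T\Big)_{j\le k}.
\]
By Lemma~\ref{lem:gordin}, under $\Pb_\theta$ this vector converges in law, together with its second moments, to a centered Gaussian vector with some covariance matrix $\Gamma^k_\theta$. This matrix is invertible. Indeed, the asymptotic variance for a function $e\ne0$ in the span is $\int\nabla u^\top A\nabla u\,d\pi>0$, where $u$ solves the Poisson equation for $e$.

Let $\Normal_\theta$ be the Gaussian measure on $\R^{\mathbb N}$ with these marginals, and let $\lambda^k_\theta$ be the density of $\Normal(0,\Gamma^k_\theta)$ with respect to $\Normal(0,\Gamma^k_0)$. The next theorem says that this Gaussian quasi-likelihood is asymptotically the true likelihood. An analogous reduction to Gaussian covariances arises in the broken sample problem for independent pairs \citep{BH,JWX}.

\begin{thm}\label{th:lik}
Let $\Lambda_T$ be the density of $\Pb_1$ with respect to $\Pb_0$ on $\G_T$. Then for $i=0,1$ and $\varepsilon>0$,
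\begin{equation}\label{lik}
\lim_{k\to\infty}\limsup_{T\to\infty}\Pb_i\big(|\log\Lambda_T-\log\lambda^k_1(\xi^k_T)|>\varepsilon\big)=0 .
\end{equation}
The measures $\Normal_0$ and $\Normal_1$ are equivalent, and the law of $\Lambda_T$ under $\Pb_0$ converges to the law of $d\Normal_1/d\Normal_0$ under $\Normal_0$.
\end{thm}

\begin{proof}
Let $h=\sigma^{-1}w$, and let $\Lambda^\theta_T$ be the density of $\Pb_\theta$ with respect to $\Pb_0$ on $\G_T$. Since $h$ is bounded, Girsanov's formula gives a version of $\Lambda^\theta_T$ that is positive and smooth in $\theta$. Its logarithmic derivative is $S^\theta_T=\E_\theta[M_T(h)\mid\G_T]$, where the integral $M_T(h)$ is taken with respect to the $\Pb_\theta$-Wiener process. By Proposition~\ref{prop:circ}, $\E_\theta(S^\theta_T)^2\le C$ uniformly in $\theta$ and $T\ge400$.

\emph{Step 1: the score is a function of time averages.} We claim that for every $\theta$ and $\varepsilon>0$ there are $k$ and a bounded Lipschitz function $\psi$ with
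\begin{equation}\label{score}
\limsup_{T\to\infty}\E_\theta|S^\theta_T-\psi(\xi^k_T)|\le\varepsilon .
\end{equation}
We have $S^\theta_T=\E_\theta[R_T\mid\G_T]$ with $(R_T)$ macroscopic. By Lemma~\ref{lem:gordin}, $R_T$ can be approximated in $L^1$ by a bounded Lipschitz function of finitely many variables
\[
T^{-1/2}M_{uT}(\eta)=Y_T(u)+u\,T^{-1/2}M_T(\Pi\eta).
\]
The variables $T^{-1/2}M_T(\Pi\eta)$ are tight and $\G_T$-measurable. So by Theorem~\ref{th:clt}, the conditional mean of this function is within $o(1)$ in $L^1$ of a bounded Lipschitz function of these variables alone. They can in turn be approximated in $L^2$ by linear functions of $\xi^k_T$. This follows from \eqref{ito} and the mixing bound $\|T^{-1/2}\int e\,d\mu_T\|_2\le C\|e\|_{L^4(\pi)}$ for centered $e$. Thus \eqref{score} holds.

\emph{Step 2: it is the Gaussian score.} Let $\chi$ be bounded and continuous on $\R^k$. By \eqref{score}, the limit $l_\theta(\chi)=\lim_T\E_\theta[S^\theta_T\chi(\xi^k_T)]$ exists, and $|l_\theta(\chi)|\le C\|\chi\|_{L^2(\Normal_\theta)}$. Since $\partial_\theta\E_\theta\chi(\xi^k_T)=\E_\theta[S^\theta_T\chi(\xi^k_T)]$, dominated convergence gives
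\[
\int\chi\,d\Normal_\theta-\int\chi\,d\Normal_0=\int_0^\theta l_u(\chi)\,du .
\]
Taking trigonometric $\chi$, we see that $\Gamma^k_\theta$ is Lipschitz in $\theta$. So $s^k_\theta=\partial_\theta\log\lambda^k_\theta$ exists for almost all $\theta$ and is a quadratic polynomial. We differentiate the last identity for a countable dense family of functions $\chi$. For almost all $\theta$ we obtain $l_\theta(\chi)=\int s^k_\theta\chi\,d\Normal_\theta$ for all $k$ and $\chi$.

This has two consequences. First, $\|s^k_\theta\|_{L^2(\Normal_\theta)}\le C$. By the tail bound for Gaussian polynomials of degree two \citep[Thm.~6.7]{Janson},
\begin{equation}\label{tail}
\int(|s^k_\theta|-x)_+\,d\Normal_\theta\le Ce^{-cx},\qquad x>0,
\end{equation}
uniformly in $k$ and $\theta$. Second, the function $\psi$ in \eqref{score} satisfies $\int|s^{k'}_\theta-\psi|\,d\Normal_\theta\le\varepsilon$ for all $k'\ge k$. Hence, for almost all $\theta$,
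\begin{equation}\label{err}
\limsup_{T\to\infty}\E_\theta|S^\theta_T-s^k_\theta(\xi^k_T)|\to0\quad\text{boundedly as }k\to\infty .
\end{equation}

\emph{Step 3: integration in $\theta$.} Let $g(t)=t^2/(1+t^2)$ and
\[
y_{T,k}(\theta)=\E_\theta\,g\big(\log\Lambda^\theta_T-\log\lambda^k_\theta(\xi^k_T)\big).
\]
This function is absolutely continuous and vanishes at zero. Its derivative is $\E_\theta[S^\theta_T\,g]+\E_\theta[(S^\theta_T-s^k_\theta(\xi^k_T))\,g']$, with $g$ and $g'$ evaluated at the same argument. Since $0\le g\le1$ and $|g'|\le1$, for every $x>0$ we have
\[
y'_{T,k}(\theta)\le x\,y_{T,k}(\theta)+2\,\E_\theta|S^\theta_T-s^k_\theta(\xi^k_T)|+\E_\theta\big(|s^k_\theta(\xi^k_T)|-x\big)_+ .
\]
For fixed $k$ the last two terms are bounded uniformly in $\theta$ and $T$. Put $y=\limsup_k\limsup_Ty_{T,k}$. Gronwall's and Fatou's lemmas, together with \eqref{tail} and \eqref{err}, give
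\begin{equation}\label{gron}
y(\theta+u)\le e^{xu}\big(y(\theta)+Ce^{-cx}\big).
\end{equation}
Letting $x\to\infty$, we see that $y(\theta)=0$ implies $y(\theta+u)=0$ for $0\le u<c$. Hence $y(1)=0$, which is \eqref{lik} for $i=1$. The case $i=0$ follows if we replace $(B,w)$ by $(B+w,-w)$.

By \eqref{tail}, inequality \eqref{gron} also holds for $y(\theta)=\Normal_\theta(E)$, first for cylinder sets $E$ and then for all Borel sets. So $\Normal_1\ll\Normal_0$, and by symmetry the two measures are equivalent. The martingale $\lambda^k_1$ converges to $d\Normal_1/d\Normal_0$, and the last statement follows from \eqref{lik}.
\end{proof}

On a torus this gives the likelihood ratio for an arbitrary pair of drifts.

\begin{cor}\label{cor:torus}
Let $D$ be a torus, let $B,B'$ be smooth drifts, and let $\pi'$ be the invariant density for $B'$. Let $\phi$ solve $\dv(\pi'A\nabla\phi)=\dv(\pi'(B'-B))$, and put $B''=B+A\nabla\phi$. Define $\xi^k_T$ and $\lambda^k_1$ as above for the pair $(B'',B')$, and let $L$ be the generator with drift $B$. Then
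\begin{align*}
\log\frac{d\Pb_{B'}}{d\Pb_B}\bigg|_{\G_T}={}&\phi(X_T)-\phi(X_0)-\int\Big(L\phi+\frac12\nabla\phi^\top A\nabla\phi\Big)d\mu_T\\
&+\log\lambda^k_1(\xi^k_T)+r_{T,k},
\end{align*}
where $\lim_k\limsup_T\Pb_{B'}(|r_{T,k}|>\varepsilon)=0$ for every $\varepsilon>0$.
\end{cor}

\begin{proof}
The elliptic equation has a smooth solution, since its right-hand side has zero integral. The field $B'-B''$ is a circulation for $\pi'$, so Theorem~\ref{th:lik} applies to the pair $(B'',B')$. By Girsanov's theorem and \eqref{ito}, the first line on the right equals $\log(d\Pb_{B''}/d\Pb_B)$ on $\F_{0,T}$. It is $\G_T$-measurable, and the formula follows.
\end{proof}

\begin{remark}
Divided by $T$, the first line converges under $\Pb_{B'}$ to $\frac12\int\nabla\phi^\top A\nabla\phi\,d\pi'$. This is the value at $\pi'$ of the rate function of \citet{DV} for the drift $B$.
\end{remark}

\section{Examples}\label{sec:exm}

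In the one-factor CKLS model every vector field is a gradient, so $\J=\I$. The loss seen by \citet{MRD} comes from their moment equations, which correspond to the test functions $x$ and $x^{3-2\beta}$. The test functions $x^{1-2\beta}$ and $x^{2-2\beta}$ in \eqref{ito} reproduce the maximum likelihood estimator.

With two factors a loss cannot be avoided. Consider
\[
dr_t=(a_1y_t-b_1r_t)\,dt+\sigma_1r_t^{\beta_1}dW^1_t,\qquad dy_t=(a_2-b_2y_t)\,dt+\sigma_2y_t^{\beta_2}dW^2_t
\]
on $(0,\infty)^2$, with positive coefficients, independent Wiener processes and $\beta_i\in(\frac12,1)$. Let $p\ge2$. By Young's inequality there is $q>0$ such that
\begin{gather*}
Lr^p\le C(1+y^p)-cr^p,\qquad Ly^p\le C-cy^p,\\
Lr^{-p}\le C(1+y^{-q})-r^{-p},\qquad Ly^{-q}\le C-cy^{-q-1}.
\end{gather*}
Hence the Assumption holds with $V=1+r^p+C'y^p+r^{-p}+y^{-q}$ for large $C'$, and all positive and negative moments of $\pi$ are finite.

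Take $\vartheta=(a_1,b_1,a_2,b_2)$. The matrix $\J$ is invertible. Indeed, if $\J v=0$, the field $(v_1y-v_2r,\,v_3-v_4y)$ is orthogonal in $L^2(\pi)$ to all gradients of finite energy. Functions of $y$ alone give $v_3=v_4=0$. Then $(v_1y-v_2r)\pi(r,y)$ is integrable and does not depend on $r$, so $v=0$.

The fields $A^{-1}B_i$ for $b_1,a_2,b_2$ are gradients. The field for $a_1$ is $(\sigma_1^{-2}yr^{-2\beta_1},0)$, which has non-zero curl. So $\I-\J$ has exactly one non-zero entry, and
\[
\frac1{(\J^{-1})_{11}}=\frac1{(\I^{-1})_{11}}-\|h_1-\Pi h_1\|_{\Hh}^2<\frac1{(\I^{-1})_{11}} .
\]
Thus, at every parameter value, every regular estimator based on time integrals and endpoints estimates $a_1$ strictly less accurately than maximum likelihood.

The loss is explicit for the linear system
\[
dX^1_t=(\vartheta X^2_t-X^1_t)\,dt+dW^1_t,\qquad dX^2_t=-X^2_t\,dt+dW^2_t
\]
at $\vartheta=0$. Here $h=(x_2,0)$ and $\Pi h=\frac12(x_2,x_1)$, so $\I=\frac12$ and $\J=\frac14$. Exactly half of the information is lost. By Remark~\ref{rem:four}, nothing is lost if we adjoin two independent Ornstein--Uhlenbeck coordinates and record the endpoints and the occupation measure in $\R^4$.

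\begin{thebibliography}{99}
\bibitem[Aronson(1968)]{Aronson} Aronson, D.G., 1968. Non-negative solutions of linear parabolic equations. Ann. Scuola Norm. Sup. Pisa 22, 607--694.
\bibitem[Bai and Hsing(2005)]{BH} Bai, Z., Hsing, T., 2005. The broken sample problem. Probab. Theory Related Fields 131, 528--552.
\bibitem[Chan et al.(1992)]{CKLS} Chan, K.C., Karolyi, G.A., Longstaff, F.A., Sanders, A.B., 1992. An empirical comparison of alternative models of the short-term interest rate. J. Finance 47, 1209--1227.
\bibitem[Conley et al.(1997)]{CHLS} Conley, T.G., Hansen, L.P., Luttmer, E.G.J., Scheinkman, J.A., 1997. Short-term interest rates as subordinated diffusions. Rev. Financ. Stud. 10, 525--577.
\bibitem[Diaconis and Freedman(1980)]{DF} Diaconis, P., Freedman, D., 1980. De Finetti's theorem for Markov chains. Ann. Probab. 8, 115--130.
\bibitem[Donsker and Varadhan(1975)]{DV} Donsker, M.D., Varadhan, S.R.S., 1975. Asymptotic evaluation of certain Markov process expectations for large time, I. Comm. Pure Appl. Math. 28, 1--47.
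\bibitem[Dvoretzky et al.(1950)]{DEK} Dvoretzky, A., Erd\H os, P., Kakutani, S., 1950. Double points of paths of Brownian motion in $n$-space. Acta Sci. Math. Szeged 12, 75--81.
\bibitem[Ethier and Kurtz(1986)]{EK} Ethier, S.N., Kurtz, T.G., 1986. Markov Processes: Characterization and Convergence. Wiley.
\bibitem[Gordin(1969)]{Gordin} Gordin, M.I., 1969. The central limit theorem for stationary processes. Soviet Math. Dokl. 10, 1174--1176.
\bibitem[Hairer and Mattingly(2011)]{HM} Hairer, M., Mattingly, J.C., 2011. Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI. Birkh\"auser, 109--117.
\bibitem[Hansen and Scheinkman(1995)]{HS} Hansen, L.P., Scheinkman, J.A., 1995. Back to the future: generating moment implications for continuous-time Markov processes. Econometrica 63, 767--804.
\bibitem[Holst(1981)]{Holst} Holst, L., 1981. Some conditional limit theorems in exponential families. Ann. Probab. 9, 818--830.
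\bibitem[Ibragimov and Has'minskii(1981)]{IH} Ibragimov, I.A., Has'minskii, R.Z., 1981. Statistical Estimation: Asymptotic Theory. Springer.
\bibitem[Jacobsen(2001)]{Jacobsen} Jacobsen, M., 2001. Discretely observed diffusions: classes of estimating functions and small $\Delta$-optimality. Scand. J. Statist. 28, 123--149.
\bibitem[Janson(1997)]{Janson} Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.
\bibitem[Jiao et al.(2025)]{JWX} Jiao, S., Wu, Y., Xu, J., 2025. The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.
\bibitem[Kessler(2000)]{Kessler} Kessler, M., 2000. Simple and explicit estimating functions for a discretely observed diffusion process. Scand. J. Statist. 27, 65--82.
\bibitem[Le Cam and Yang(1988)]{LY} Le Cam, L., Yang, G.L., 1988. On the preservation of local asymptotic normality under information loss. Ann. Statist. 16, 483--520.
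\bibitem[Mansuy and Yor(2005)]{MY} Mansuy, R., Yor, M., 2005. Harnesses, L\'evy bridges and Monsieur Jourdain. Stochastic Process. Appl. 115, 329--338.
\bibitem[Meyn and Tweedie(1993)]{MT} Meyn, S.P., Tweedie, R.L., 1993. Stability of Markovian processes III. Adv. in Appl. Probab. 25, 518--548.
\bibitem[Mishura et al.(2025)]{MPR} Mishura, Y., Pilipenko, A., Ralchenko, K., 2025. Gatheral double stochastic volatility model with Skorokhod reflection. arXiv:2505.09184.
\bibitem[Mishura et al.(2021)]{MRD} Mishura, Y., Ralchenko, K., Dehtiar, O., 2021. Parameter estimation in CKLS model by continuous observations. arXiv:2105.13724.
\bibitem[Pemantle et al.(2001)]{PPPY} Pemantle, R., Peres, Y., Pitman, J., Yor, M., 2001. Where did the Brownian particle go? Electron. J. Probab. 6, no.~10.
\bibitem[Pemmasani(2026)]{Pem} Pemmasani, A., 2026. What the occupation law of a finite Markov chain determines: time reversal and principal minors. arXiv:2611.14587.
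\bibitem[Poberezhets and Ralchenko(2026)]{PR} Poberezhets, A., Ralchenko, K., 2026. Asymptotic normality and moment convergence of drift estimators in the CKLS model. arXiv:2612.18404.
\bibitem[Temam(1977)]{Temam} Temam, R., 1977. Navier--Stokes Equations. North-Holland.
\bibitem[Warren and Yor(1998)]{WY} Warren, J., Yor, M., 1998. The Brownian burglar: conditioning Brownian motion by its local time process. In: S\'eminaire de Probabilit\'es XXXII. Springer, 328--342.
\bibitem[Werner(2016)]{Werner} Werner, W., 2016. On the spatial Markov property of soups of unoriented and oriented loops. In: S\'eminaire de Probabilit\'es XLVIII. Springer, 481--503.
\bibitem[Zhao and Zhao(2026)]{ZZ} Zhao, Y., Zhao, Y., 2026. Angular occupation and level sets of planar Brownian motion. arXiv:2611.17002.
\end{thebibliography}
\end{document}
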